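# Generalization from the Background Alone in Noiseless LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. (2019) model observational overfitting by showing an agent an invariant view of the state together with a level-dependent one. They test memorization by deleting the invariant view, on the premise that generalization is then impossible. We show that this premise fails for the noiseless linear quadratic regulator (LQR). For each known stabilizable system, we construct one randomized, stationary, *memoryless* policy with finite expected infinite-horizon cost on every level whose observation map is linear and injective. It needs no training levels and no bound on the scale or conditioning of the map.

We also determine the price of the missing view in a basic case. Take dynamics $s_{t+1}=s_t+a_t$ in $\mathbb R^n$, a standard Gaussian initial state, uniformly random semi-orthogonal levels, and a horizon between $n$ and $\exp(n^{1/6})$. Every policy, even with memory, has expected cost at least $n(n+1)/2$, and a deterministic memoryless policy achieves $n^2/2+O(n\log n)$. Both constructions use exact observations, and we do not claim that training finds them.

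## 1 Introduction

A common account of generalization in reinforcement learning says that an agent should find the features shared by all levels and disregard the rest. The $(f,g)$-scheme of Song et al. (2019) makes this precise. The dynamics are fixed, and the agent observes an invariant function $f(s)$ of the state alongside a "background" $g_\theta(s)$ that depends on the level $\theta$. Their analysis of one-step LQR measures how much gradient descent relies on the background after a given number of training levels.

The extreme case is their *memorization test*, in which only $g_\theta(s)$ is shown. They argue that generalization is then impossible, since one policy network cannot invert all the observation functions. For a single decision this is correct. Over an episode, however, the policy influences what it will see next. It can move the state to a place whose observation reveals the level, and record what it has learned in the magnitude of the state.

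We use this to determine how much of the scheme generalization requires. All results concern known linear dynamics without process or observation noise. Our contributions are:

1. For every stabilizable LQR, we construct a randomized memoryless policy with finite expected cost on **all injective linear levels**. In this family a nonzero observation is consistent with every nonzero state.
2. For $A=B=I$, Gaussian initial states and uniformly random semi-orthogonal levels, we show that the best cost is $n^2/2+O(n\log n)$ for horizons from $n$ to $\exp(n^{1/6})$. The lower bound allows unlimited memory and training levels. The upper bound uses neither.
3. We show that the first result cannot in general be made deterministic, extended to non-injective levels, or made uniform over levels.

Section 2 gives an example, related work and the setup. Section 3 states the results. The Appendix contains the proofs.

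## 2 Motivation and Related Work

Consider $s_{t+1}=2s_t+a_t$ with $|s_0|\le1$ and two levels, $o=s$ and $o=-s$. No linear policy stabilizes both. Now take the policy that plays $10$ when $0<|o|\le1$ and plays $-2|o|$ otherwise. If $s_0\ne0$, then $s_1\in[8,12]$, so $s_1=|o_1|$ on both levels and $s_2=0$.

This example depends on knowing the scale of the observation. If $o=ws$ with $|w|$ unknown, the policy can undo its own push, but that leaves $s_2=4s_0$. It needs to learn $w$, remember it, and keep remembering it while the state shrinks to zero. In higher dimensions it must do this for a whole matrix, possibly with a single actuator.

### 2.1 Where Can a Policy Keep Information?

Later work on the LQR example of Song et al. keeps the invariant view and improves the method for finding it (Agarwal et al., 2021; Sonar et al., 2021). Ghosh et al. (2021) treat generalization as a partially observed problem. Optimal policies then generally need memory, and the best memoryless ones may need randomness (Singh et al., 1994). Fujinami et al. (2026) study linear controllers with memory for families of LQRs. They note that an unknown input sign can defeat all such controllers, and suggest nonlinear ones.

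The closest results come from universal adaptive control. Nussbaum (1983) stabilized a scalar system whose gain has unknown sign and size, and Mårtensson (1985) treated very general unknown linear systems. Their controllers have an internal state. Aeyels and Willems (1992) and Artstein and Weiss (2005) use memoryless output feedback, but with a clock and a known observation map. Our policy knows the dynamics, but has no internal state, no clock and no knowledge of the observation map. We know of no earlier universal stabilizer of this kind.

Several ingredients are borrowed. Signalling through the plant goes back to Witsenhausen (1968), and Peshkin et al. (1999) give memoryless agents external bits to write on. Our agent has no such bits, and reads everything it writes through the unknown map. Identification by rapidly growing inputs, and lower bounds from rotational invariance, appear in Chen and Hazan (2021). Cancelling an unknown offset by combining repeated readings is the idea behind delayed feedback control (Pyragas, 1992).

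### 2.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\mathbf e_j$ for the standard basis vectors. A matrix is *stable* if its spectral radius is less than one. The pair $(A,B)$ is *stabilizable* if $A+BK$ is stable for some $K$.

A *memoryless* policy is a fixed Borel rule that assigns an action distribution to the current observation. It sees neither the time nor its previous action. A *recurrent* policy may use the entire history.

### 2.3 Setup

Fix $p\ge n$. A level is a matrix $W\in\mathbb R^{p\times n}$, and
$$s_{t+1}=As_t+Ba_t,\qquad o_t=Ws_t .$$
This is the linear $(f,g)$-scheme with $f$ removed. The cost over horizon $H\le\infty$ is
$$C_H(\pi;W,s_0)=\mathbb E\sum_{0\le t<H}\big(|s_t|^2+|a_t|^2\big).$$
Any other quadratic cost is at most a constant multiple of this one. For $\kappa\ge1$, let
$$\mathcal W_\kappa=\{W:\ |s|/\kappa\le|Ws|\le\kappa|s|\text{ for all }s\}.$$
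Thus $\mathcal W_1$ consists of the semi-orthogonal matrices, and every injective $W$ lies in some $\mathcal W_\kappa$. This includes linear deconvolutions, as used in the original memorization test, whenever they are injective.

## 3 Results

### 3.1 Arbitrary Injective Levels

**Theorem 1.** *Let $(A,B)$ be stabilizable and $p\ge n$. There is a randomized memoryless policy $\pi$, depending only on $A,B,p$, with the following property. For every $\kappa$ there is $D_\kappa<\infty$ such that*
$$C_\infty(\pi;W,s_0)\le D_\kappa\,(1+|s_0|^{48})\qquad\text{for all }W\in\mathcal W_\kappa,\ s_0\in\mathbb R^n .$$
*In particular, on every injective level, $s_t\to0$ almost surely, and the expected cost from a Gaussian initial state is finite.*

Stabilizability is necessary even when the state is observed. So whenever finite cost is possible from the state, it is possible from the background alone. The statement is of interest when $A$ is not stable, since otherwise the zero action has finite cost. We have not optimized the exponent, and the constants are very large.

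The construction has three parts.

*Storing an estimate.* States of very different magnitudes remain distinguishable on all of $\mathcal W_\kappa$. Widely separated shells in observation space can therefore serve as memory symbols, and the policy uses them to store a coarse estimate of $W$.

*Cancelling its error.* The shells span a range of scales much larger than the accuracy of the estimate, so the estimate alone cannot bring the state below them. The policy therefore shows itself the same vector at one low amplitude and several high amplitudes. After normalization, all these readings contain the same calibration error, but only the low reading is sensitive to the unknown part of the state. A combination given by the Cayley–Hamilton theorem cancels the calibration error exactly and leaves stabilizing feedback.

*Recovering from false memories.* The initial state may lie in a shell whose symbol is wrong, or $\kappa$ may have been underestimated. We place copies of the routine at infinitely many scales, with increasing $\kappa$, and connect them by rare random restarts.

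### 3.2 Semi-Orthogonal Levels

For the level distribution and dynamics in the one-step analysis of Song et al., we obtain the leading term of the optimal multi-step cost.

**Theorem 2.** *Let $B=I$ and $s_0\sim\mathcal N(0,I_n)$.*

*(i) Let $A=\rho I$, and let $W$ be uniform on $\mathcal W_1$ and independent of $s_0$. Every recurrent policy satisfies $\mathbb E|s_t|^2\ge\rho^{2t}(n-t)$ for $0\le t\le n$. In particular, if $A=I$ and $H\ge n$, its expected cost is at least $n(n+1)/2$.*

*(ii) Let $A=I$ and let $n$ be sufficiently large. There is a deterministic memoryless policy $\pi$ such that, for every $W\in\mathcal W_1$ and every $H\le\exp(n^{1/6})$,*
$$\mathbb E_{s_0}C_H(\pi;W,s_0)\le n^2/2+O(n\log n),$$
*with an absolute implied constant.*

Part (i) applies after training on any number of independent levels, by conditioning on the training set. The policy in (ii) uses only $|o|$. On these levels $|o|=|s|$, so the policy has no generalization gap, although its first observation says nothing about the direction of $s_0$.

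For comparison, take $A=B=I$ and $n\le H\le\exp(n^{1/6})$. With $f$ visible, the Riccati equation gives cost $(\varphi+o(1))n$, where $\varphi=(1+\sqrt5)/2$. Deleting $f$ therefore multiplies the optimal cost by $(1+o(1))\,n/(2\varphi)$, with or without memory.

A linear policy $a=Ko$ pays at least $Hn/2$. Indeed, $\operatorname{tr}(KW)\ge0$ with probability at least $1/2$. The eigenvalues of $I+KW$ then have mean modulus at least one, so $\|(I+KW)^t\|_F^2\ge n$ for all $t$.

### 3.3 Can Theorem 1 Be Strengthened?

**Theorem 3.**

*(i) Suppose $A$ is not stable and $1$ is not an eigenvalue of $A$. Every deterministic memoryless policy has infinite cost for some injective $W$ and some $s_0$.*

*(ii) Suppose $A=I$ and $W$ is not injective. Every recurrent policy has infinite cost for some $s_0$.*

*(iii) Suppose $A=B=I$. If a memoryless policy satisfies $C_\infty(\pi;W,s_0)\le D|s_0|^2$ for all $W\in\mathcal W_\kappa$ and all $s_0$, then $D\ge(\kappa^2/2)^{2/3}$. For each $\kappa$, some recurrent policy achieves $D=n+3$.*

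## 4 Conclusion

In noiseless LQR with known dynamics, the invariant view is not needed for finite cost on unseen injective levels. In the setting of Theorem 2, it is worth a factor of $(1+o(1))\,n/(2\varphi)$, and memory does not improve the leading term. Memory does improve the worst-case dependence on the scale of the observation map.

These results do not contradict the measurements of Song et al., which concern particular trained networks. They show that the absence of a common inverse does not by itself rule out generalization. Our policies are discontinuous and need high precision. Whether networks of moderate size can learn similar behavior, and what it costs under observation noise, remain open.

## References

- D. Aeyels and J. L. Willems. Pole assignment for linear time-invariant systems by periodic memoryless output feedback. *Automatica*, 1992.
- R. Agarwal, M. C. Machado, P. S. Castro and M. G. Bellemare. Contrastive behavioral similarity embeddings for generalization in reinforcement learning. *ICLR*, 2021.
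- Z. Artstein and G. Weiss. State nullification by memoryless output feedback. *Mathematics of Control, Signals, and Systems*, 2005.
- X. Chen and E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.
- T. Fujinami, B. D. Lee, A. Tsiamis, N. Matni and G. J. Pappas. Policy gradient over history-dependent policy classes for LQR with domain randomization. arXiv:2609.16300, 2026.
- D. Ghosh, J. Rahme, A. Kumar, A. Zhang, R. P. Adams and S. Levine. Why generalization in RL is difficult: epistemic POMDPs and implicit partial observability. *NeurIPS*, 2021.
- M. L. J. Hautus. Stabilization, controllability and observability of linear autonomous systems. *Indagationes Mathematicae*, 1970.
- M. L. J. Hautus. A simple proof of Heymann's lemma. *IEEE Transactions on Automatic Control*, 1977.
- B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters*, 1985.
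- R. D. Nussbaum. Some remarks on a conjecture in parameter adaptive control. *Systems & Control Letters*, 1983.
- L. Peshkin, N. Meuleau and L. P. Kaelbling. Learning policies with external memory. *ICML*, 1999.
- K. Pyragas. Continuous control of chaos by self-controlling feedback. *Physics Letters A*, 1992.
- S. Singh, T. Jaakkola and M. I. Jordan. Learning without state-estimation in partially observable Markovian decision processes. *ICML*, 1994.
- A. Sonar, V. Pacelli and A. Majumdar. Invariant policy optimization: towards stronger generalization in reinforcement learning. *L4DC*, 2021.
- X. Song, Y. Jiang, S. Tu, Y. Du and B. Neyshabur. Observational overfitting in reinforcement learning. arXiv:1912.02975, 2019.
- H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM Journal on Control*, 1968.

# Appendix

## A.1 Injective Levels

### A.1.1 Notation and Setting

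If $B=0$, then $A$ is stable and the zero policy works. Otherwise, restrict actions to $(\ker B)^\perp$, so that $B$ is injective. Then $|a_t|$ is bounded by a constant times $|s_t|+|s_{t+1}|$, and it suffices to bound $\mathbb E\sum_t|s_t|^2$.

Let $\mathcal R$ be the reachable subspace, that is, the smallest $A$-invariant subspace containing the range of $B$. Put $\nu=\dim\mathcal R$. The system restricted to $\mathcal R$ is controllable. By stabilizability, $A$ induces a stable map on $\mathbb R^n/\mathcal R$. A *trajectory* with inputs $b_0,b_1,\dots$ is a sequence with $v_0=0$ and $v_{j+1}=Av_j+Bb_j$.

We use the test of Hautus (1970): $(F,G)$ is stabilizable if and only if no left eigenvector of $F$ with eigenvalue of modulus at least one annihilates $G$.

**Proposition 1.**

*(i) For each $\kappa$, there is a trajectory $d_1,\dots,d_\nu$, with inputs $h_0,\dots,h_{\nu-1}$, that is a basis of $\mathcal R$ and satisfies $|d_{j+1}|>4\kappa^2|d_j|$.*

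*(ii) There are an integer $\tau>n$ and a trajectory with inputs $b_0,\dots,b_\tau$ such that $v_1,\dots,v_\tau$ are distinct and nonzero and $v_{\tau+1}=0$. Moreover, with $T=\tau^2$, there is a linear map $K$ on $\mathcal R$ such that $A^T+A^{T-1}BK$ is stable on $\mathcal R$. There are also real numbers $\gamma_0=1,\gamma_1,\dots,\gamma_{\tau-1}$ with*
$$\sum_{i=0}^{\tau-1}\gamma_iA^{\tau(\tau-1-i)}=0.\tag{1}$$

Here $A^T$ is a matrix power. Transposes are written with $\top$.

*Proof.* (i) We first obtain a basis as in Hautus (1977). Suppose $d_1,\dots,d_j$ are independent and every possible $d_{j+1}$ lies in their span. That span then contains the range of $B$ and each $Ad_i$, so it equals $\mathcal R$. Hence some inputs give a basis. Such inputs are dense, being the complement of the zero set of a nonzero polynomial. The growth condition is open, and it holds when the inputs are chosen successively large enough. So both conditions can be met together.

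(ii) By controllability, some trajectory with $v_1\ne0$ returns to zero. Say it has $\tau_0$ nonzero states before its first return. For $\tau\ge3\tau_0$, the trajectories with $v_{\tau+1}=0$ form a vector space. It contains every time shift of this short trajectory that is supported in $\{1,\dots,\tau\}$. For any $0\le i<j\le\tau$, one of these shifts is nonzero at exactly one of $i,j$. Thus each equation $v_i=v_j$ defines a proper subspace, and we choose a trajectory outside their finite union.

Take $\tau>n$ to be a prime so large that distinct nonzero eigenvalues of $A$ have distinct $T$-th powers. For $\mu\ne0$, the polynomial $z^T-\mu$ has simple roots, at most one of which is an eigenvalue of $A$. A left $\mu$-eigenvector of $A^T|_{\mathcal R}$ is therefore a left eigenvector of $A|_{\mathcal R}$ with nonzero eigenvalue. If it annihilated $A^{T-1}B$, it would annihilate $B$, contradicting controllability. The Hautus test gives $K$.

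Finally, (1) is the Cayley–Hamilton identity for $A^\tau$, multiplied by $A^{\tau(\tau-1-n)}$. ∎

### A.1.2 A Routine for Bounded $\kappa$

A *routine* consists of a Borel domain $\mathcal D\subset\mathbb R^p$, an entry action $\beta$, and a randomized memoryless rule on $\mathcal D$. The rule outputs an action and may declare it *final*.

**Proposition 2.** *For each $\kappa$ there is $\Lambda_*(\kappa)$ such that, for every $\Lambda\ge\Lambda_*(\kappa)$, some routine has the following properties.*

*(i) On $\mathcal D$ we have $1\le|o|\le\Lambda^{0.99}$. All actions, including $\beta$, have norm at most $\Lambda^{0.99}$.*

*(ii) Suppose $W\in\mathcal W_\kappa$ and $|s_0-B\beta|\le\Lambda^{0.9}$. With probability at least $1-\Lambda^{-13}$, the routine succeeds in the following sense. The observations stay in $\mathcal D$ until a final action is played, this takes at most $\Lambda^{1/4}$ steps, and the resulting state has norm at most $\Lambda^{-0.9}$.*

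*Proof.* Constants $c$ depend only on $A,B,\kappa$. We will fix a small $\zeta>0$ in terms of them. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\Lambda\to\infty$ and are uniform in $W\in\mathcal W_\kappa$.

**Estimates of the level.** Let $\Omega$ be a finite $\zeta$-net of the ball of radius $2\kappa|d_\nu|$ in $\mathbb R^p$. A *word* is a sequence of at most $\nu$ elements of $\Omega$. It is *complete* if its length is $\nu$. For a complete word $\sigma=(\omega_1,\dots,\omega_\nu)$, let
$$\mathcal W^\sigma=\{W\in\mathcal W_\kappa:\ |Wd_i-\omega_i|\le2\zeta\text{ for all }i\}.$$
If this set is empty, put $L_\sigma=0$. Otherwise, let $L_\sigma$ be the pseudoinverse of one of its members, followed by orthogonal projection onto $\mathcal R$. Then $\|L_\sigma\|\le\kappa$, and since the $d_i$ form a basis,
$$|L_\sigma Wv-v|\le c\zeta|v|\qquad(v\in\mathcal R,\ W\in\mathcal W^\sigma).\tag{2}$$

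For $W\in\mathcal W^\sigma$, put
$$M=A^T+A^{T-1}BKL_\sigma W.$$
This matrix preserves $\mathcal R$. For small $\zeta$ it is stable there, by (2) and Proposition 1. On $\mathbb R^n/\mathcal R$ it agrees with $A^T$, so $M$ is stable. There are finitely many words and each $\mathcal W^\sigma$ is compact. Hence $\|M^N\|=O(\lambda^N)$ uniformly, for some $\lambda<1$.

**Amplitudes and shells.** We choose finitely many *amplitudes* of the form $\Lambda^\alpha$. Their exponents are all distinct and do not depend on $\Lambda$.

- Each incomplete word $\sigma$ has one amplitude $y_\sigma$, with exponent in $(0.90,0.91)$. Longer words get larger exponents.
- Each complete word has an ordered list of *loops*, grouped into stages $\ell=91,90,\dots,1$ of $70$ loops each. A loop in stage $\ell$ has a low amplitude $x_0$, with exponent in $(\ell/100,(\ell+1)/100)$. It also has high amplitudes $x_1,\dots,x_{\tau-1}$, with exponents in $(0.98,0.99)$.

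For an incomplete word $\sigma$ of length $i-1$ and for $1\le j\le i$, define shell $(\sigma,j)$ by
$$\frac{y_\sigma|d_j|}{2\kappa}\le|o|\le2\kappa y_\sigma|d_j|.$$
For each loop amplitude $x$, define a shell by
$$\frac{x\min_{1\le j\le\tau}|v_j|}{2\kappa}\le|o|\le2\kappa x\max_{1\le j\le\tau}|v_j|.$$
For large $\Lambda$ all these shells are disjoint. Let $\mathcal D$ be their union. An observation in $\mathcal D$ then determines its shell, and hence the word and loop to which that shell belongs.

**The rule.** The entry action is $\beta=y_\varnothing h_0$. Ties below are broken in a fixed order.

In shell $(\sigma,j)$, where $\sigma$ has length $i-1$, play $y_\sigma h_j$ if $j<i$. If $j=i$, form $\sigma'$ by appending the point of $\Omega$ nearest to $o/y_\sigma$. If $\sigma'$ is incomplete, play $y_{\sigma'}h_0$. If it is complete, play $x_0b_0$, where $x_0$ is the low amplitude of its first loop.

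In the shell of amplitude $x_i$ of a loop of $\sigma$, let $v_j$ be the nearest of $v_1,\dots,v_\tau$ to $L_\sigma o/x_i$. Play
$$x_ib_j+\mathbf 1_{\{j=1\}}\,u_i+\mathbf 1_{\{j=\tau\}}\,x^+b_0,\qquad u_i=\gamma_ix_0K\big(L_\sigma o/x_i-v_1\big).$$
Here $x^+=x_{i+1}$ if $i<\tau-1$. If $i=\tau-1$ and $j=\tau$, we repeat the loop with probability $1-\Lambda^{-1/5}$ by taking $x^+=x_0$. Otherwise $x^+$ is the low amplitude of the next loop. If there is no next loop, we take $x^+=0$ and declare the action final.

Since $u_i=O(x_0)$ throughout the shell, property (i) holds for large $\Lambda$.

**Identification.** Initially the state is $y_\varnothing d_1+o(y_\varnothing)$. By induction it visits the shells $(\sigma,j)$ in order, and equals $y_\sigma d_j+o(y_\sigma)$ there. This holds because only boundedly many steps occur and each new amplitude dominates the previous ones. The $i$-th appended letter is thus within $\zeta+o(1)$ of $Wd_i$. So the complete word satisfies $W\in\mathcal W^\sigma$, and its first loop starts at $x_0v_1+\xi$ with $|\xi|\le\Lambda^{0.91}$.

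**One cycle of a loop.** A cycle has $T$ steps. It is meant to follow $x_iv_1,\dots,x_iv_\tau$ for $i=0,\dots,\tau-1$ in turn. Call the deviation from this sequence the *error*. Let $\xi_i$ be the error at $x_iv_1$, and let $\xi_\tau$ be the deviation from $x^+v_1$ at the end of the cycle. As long as shells and indices are read correctly,
$$\xi_{i+1}=A^\tau\xi_i+A^{\tau-1}Bu_i,\qquad
u_i=\gamma_ix_0K(L_\sigma Wv_1-v_1)+\gamma_i\frac{x_0}{x_i}KL_\sigma W\xi_i.\tag{3}$$

Suppose $|\xi_0|\le\zeta x_0$. Use (2), the inequality $x_0\le x_i$, and induction over the $T$ steps. Every error in the cycle is at most $c\zeta x_0$, and every reading $L_\sigma o/x_i$ is within $c\zeta$ of the intended $v_j$. For small $\zeta$, all shells and indices are therefore read correctly.

Now unroll (3). The first terms of the $u_i$ cancel exactly, by (1). The second term of $u_0$ combines with $A^T\xi_0$ to give $M\xi_0$. The remaining terms are $O(x_0^2/x_i)$ with $i\ge1$. Hence
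$$\xi_\tau=M\xi_0+O\big(x_0^2\Lambda^{-0.98}\big).\tag{4}$$

**The stages.** Suppose stage $\ell$ starts with error at most $\Lambda^{\ell/100}$, as stage $91$ does. The matrix $M$ is the same in every loop. By (4), the error after $N$ cycles of the stage is
$$O\big(\lambda^N\Lambda^{\ell/100}+\Lambda^{(2\ell-96)/100}\big).$$
Since $2\ell-96\le\ell-5$, this is $o(x_0)$ for every loop of the stage, uniformly in $N$. So (4) continues to apply.

Once $N\ge N_*$, for a suitable $N_*=O(\log\Lambda)$, the error is $O(\Lambda^{(2\ell-96)/100})$. This is at most $\Lambda^{(\ell-1)/100}$, as the next stage requires. For $\ell=1$ it is at most $\Lambda^{-0.9}$, and after the final action the state equals the error.

The numbers of cycles in the loops are independent geometric variables with parameter $\Lambda^{-1/5}$. A given stage has fewer than $N_*$ cycles with probability at most
$$(N_*\Lambda^{-1/5})^{70}=o(\Lambda^{-13}).$$
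A given loop has more than $\Lambda^{0.24}$ cycles with probability $O(\exp(-\Lambda^{0.04}))$. A union bound over the stages and loops proves (ii). ∎

### A.1.3 Proof of Theorem 1

**Zones.** Put $r_k=\exp(4^k)$ for $k\ge1$ and $r_k=\exp(-4^{1-k})$ for $k\le0$. *Zone* $k$ is the set $r_k\le|o|<r_{k+1}$. Let $\Lambda_k=r_{k+1}/r_k$, which equals $\exp(3\cdot4^{|k|})$ for $k\ne0$. Then
$$r_{k+1}^2=\Lambda_k^{8/3}\quad(k>0),\qquad r_{k+1}^2=\Lambda_k^{-2/3}\quad(k<0).\tag{5}$$

Let $\kappa_k$ be the largest positive integer $\kappa\le|k|$ with $\Lambda_*(\kappa)\le\Lambda_k$. Thus $\kappa_k\to\infty$ as $|k|\to\infty$. Routine $k$ is the routine for $(\kappa_k,\Lambda_k)$, with observations and actions scaled by $r_k$. Write $\mathcal D_k$ for its domain, which lies in zone $k$, and $\beta_k$ for its entry action. Its *entry ball* is
$$\{s:\ |s-B\beta_k|\le r_k\Lambda_k^{0.9}\}.$$
For the finitely many $k$ where $\kappa_k$ is undefined, including $k=0$, put $\mathcal D_k=\varnothing$ and $\beta_k=0$.

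Define the successor $k^+=-k$ for $k>0$, and $k^+=k-1$ for $k<0$. Then
$$r_k\Lambda_k^{-0.9}\le r_{k^+}\Lambda_{k^+}^{0.9}.\tag{6}$$
After taking logarithms and dividing by $4^{|k|}$, this reads $-1.7\le-1.3$ for $k>0$ and $-6.7\le-5.2$ for $k<0$.

**The policy.** Set
$$\chi_k=\begin{cases}\Lambda_k^{-13}&k>0\\1&k=0\\ \Lambda_k^{-1/2}&k<0,\end{cases}\qquad
\Psi(k)=\begin{cases}\Lambda_k^3&k>0\\1&k\le0.\end{cases}$$
To *restart* from zone $k$, draw a target $J>k$ with probability proportional to $2^{-J}/\Psi(J)$, and play $\beta_J$. Since $\Psi$ is nondecreasing,
$$\mathbb P(J=k+1)\ge\tfrac12,\qquad\mathbb E\Psi(J)\le2\Psi(k+1).\tag{7}$$

At $o=0$ the policy plays zero, so the origin is absorbing. In zone $k$ it restarts if $o\notin\mathcal D_k$. If $o\in\mathcal D_k$, it restarts *voluntarily* with probability $\chi_k$ and otherwise follows routine $k$, adding $\beta_{k^+}$ to a final action. By (6), a successful run of routine $k$ ends in the entry ball of routine $k^+$.

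Now fix $\kappa$ and $W\in\mathcal W_\kappa$. Constants $c$ below depend only on $A,B,p,\kappa$. Call $k$ *good* if $|k|\ge k_0$. We choose $k_0$ so large that good indices satisfy $\kappa_k\ge\kappa$ and $\kappa\|A\|\le\Lambda_k^{0.9}$, and that
$$\sum_{k\text{ good}}\big(\Lambda_k^{-13}+\Lambda_k^{1/4}\chi_k\big)\le\tfrac12.\tag{8}$$

**Step 1: there are few restarts.** Before a restart with target $j$ we have $|s|\le\kappa r_j$. If $j$ is good, the next state therefore lies in the entry ball of routine $j$. The indices $j,j^+,j^{++},\dots$ are distinct and good. By Proposition 2 and (8), with probability at least $1/2$ all these routines succeed in turn and no further restart occurs.

Every restart has a good target with probability bounded below. This follows from (7) when $k+1$ is good, and only finitely many other $k$ remain. Hence the total number $R$ of restarts has a geometric tail, and $\mathbb ER\le c$.

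**Step 2: a bound from any state.** Consider either a step of routine $k$ or a restart with target $k$. In both cases $|o|\le r_k\Lambda_k^{0.99}$ and $|a|\le2r_k\Lambda_k^{0.99}$, since $|\beta_{k^+}|\le r_k$. The next observation has norm at most
$$\big(\kappa^2\|A\|+2\kappa\|B\|\big)\,r_k\Lambda_k^{0.99}.$$
This is less than $r_{k+1}$ for all but finitely many $k$. So there is $k_1\ge k_0$ such that the next zone always has index at most $\max(k,k_1)$. The entry balls with negative indices are uniformly bounded. We enlarge $k_1$ so that their observations also lie in zones of index at most $k_1$.

Divide time into *rounds*, each ending with a restart step, except that the last round may be infinite. Suppose the current zone has index at most $\bar k$, where $\bar k\ge k_1$. This then remains true for the rest of the round. Each visit to zone $k$ ends the round with probability at least $\chi_k$, so the expected number of such visits is at most $1/\chi_k$. By (5) and (7),
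$$\mathbb E\sum_{\text{rest of round}}|s_t|^2\le\sum_{k\le\bar k}\frac{\kappa^2r_{k+1}^2}{\chi_k}\le c\Lambda_{\bar k}^{16},\qquad
\mathbb E\Psi(\text{next target})\le2\Lambda_{\bar k}^{12}.\tag{9}$$
Here $\Psi(\text{next target})$ is zero if there is no further restart.

**Step 3: a better bound after a restart.** Let $J_i$ be the target of the $i$-th restart, and let $S_i$ be the sum of $|s_t|^2$ over the round that follows it. Set $S_i=\Psi(J_i)=0$ if $i>R$. Let $\mathcal F_i$ be the history through the $i$-th restart. We claim that, on $\{R\ge i\}$,
$$\mathbb E[S_i\mid\mathcal F_i]\le c\Psi(J_i),\qquad\mathbb E[\Psi(J_{i+1})\mid\mathcal F_i]\le c.\tag{10}$$

If $J_i\le k_1$, this follows from (9) with $\bar k=k_1$. Otherwise put $j=J_i$ and $\Lambda=\Lambda_j$. The round starts in the entry ball of the good routine $j$. Follow it until it succeeds, is interrupted by a voluntary restart, or violates one of the conditions for success. This takes at most $\Lambda^{1/4}$ steps and contributes at most $\kappa^2\Lambda^{8/3+1/4}\le\kappa^2\Lambda^3$ to $S_i$. There are three cases.

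- *Success.* The state is in the entry ball of routine $-j$, and (9) applies with $\bar k=k_1$.
- *Voluntary restart.* This has probability at most $\Lambda^{1/4-13}$. The round ends, and the next target has expected weight $\Psi$ at most $2\Lambda^{12}$.
- *Violation.* This has probability at most $\Lambda^{-13}$, and (9) applies with $\bar k=j$.

By the strong Markov property, the two expectations in (10) are at most
$$\kappa^2\Lambda^3+c+c\Lambda^{16-13}\qquad\text{and}\qquad c+2\Lambda^{12}\big(\Lambda^{1/4-13}+\Lambda^{-13}\big).$$
This proves (10).

**Step 4: summation.** Let $\bar k$ be the larger of $k_1$ and the index of the initial zone. Then $\Lambda_{\bar k}=r_{\bar k}^3\le c(1+|s_0|^3)$. Apply (9) to the first round and (10) to the others:
$$\mathbb E\sum_t|s_t|^2\le c\Lambda_{\bar k}^{16}+c\sum_{i\ge1}\mathbb E\Psi(J_i)\le c\Lambda_{\bar k}^{16}+c\Lambda_{\bar k}^{12}+c\,\mathbb ER\le c\,(1+|s_0|^{48}).\qquad∎$$

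## A.2 Semi-Orthogonal Levels

### A.2.1 Proof of Theorem 2(i)

Write $W=VO$ and $s_0=O^\top y$. Here $V$ is uniform on $\mathcal W_1$, $O$ is a uniform orthogonal $n\times n$ matrix, $y\sim\mathcal N(0,I)$, and the three are independent. This gives the correct joint law. Condition on $V$, $y$ and the policy's randomness. Then
$$o_t=V\Big(\rho^ty+O\sum_{i<t}\rho^{t-1-i}a_i\Big).$$

Apply Gram–Schmidt to the actions, adding a new direction by a fixed rule whenever an action lies in the span already obtained. This gives orthonormal $u_1,\dots,u_n$ with $a_0,\dots,a_{t-1}\in\operatorname{span}(u_1,\dots,u_t)$. By the display, $u_{t+1}$ is determined by $Ou_1,\dots,Ou_t$.

Given these $t$ vectors, $O$ restricts to a uniformly random isometry from $\{u_1,\dots,u_t\}^\perp$ to $\{Ou_1,\dots,Ou_t\}^\perp$. This follows by induction, since each step reveals the image of one vector that the conditioning has already fixed. Hence $(Ou_j)_j$ is a uniformly random orthonormal frame. Averaging also over $y$ gives
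$$\mathbb E(u_j\cdot s_0)^2=\mathbb E(Ou_j\cdot y)^2=1.$$
The projection of $s_t$ onto $\{u_1,\dots,u_t\}^\perp$ equals that of $\rho^ts_0$. Its expected squared norm is therefore $\rho^{2t}(n-t)$. ∎

### A.2.2 Proof of Theorem 2(ii)

The policy reads $z=|o|^2=|s|^2$. It first spends $O(\log n)$ steps on a Newton iteration that makes the first coordinate readable from $z$ to very high precision. It then clears one coordinate per step, keeping the index in the low-order digits of $z$. All implied constants in this subsection are absolute.

Write $s_0=(y_1,\dots,y_n)$ and $q=\sum_{j\ge2}y_j^2$. By Gaussian and chi-square tail bounds, the event
$$\max_j|y_j|\le n^{0.1},\qquad|q-n|\le n^{0.6}/2,\qquad|y_n|\ge e^{-n}\tag{11}$$
fails with probability $\exp(-\Omega(n^{0.2}))$.

Let $U=n^{0.4}$, $\ell=\lceil3\log_2n\rceil$ and $\mathcal J=[n-n^{0.6},n+n^{0.6}]$. Define functions on $\mathcal J$, with indices up to $\ell$, by
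$$X_0\equiv U,\qquad X_{i+1}(w)=(i+2)U-\int_n^w\frac{dw'}{2X_i(w')},\qquad Z_i(w)=w+X_i(w)^2.$$
By induction, $|X_i-(i+1)U|\le n^{0.2}$ and $|X_i'|\le1/U$. Also $Z_0'=1$, and for $i\ge1$,
$$Z_i'=1-X_i/X_{i-1}=-(1+o(1))/i.$$
So $1/(2\ell)\le|Z_i'|\le2$, and $Z_i$ is a bijection onto an interval $I_i$. This interval lies within $2n^{0.6}$ of $n+(i+1)^2n^{0.8}$. For large $n$, the intervals $\mathcal J,I_0,\dots,I_\ell$ are disjoint and contained in $(n/2,2n)$.

**Proposition 3.** *Consider the rule that plays $U\mathbf e_1$ for $z\in\mathcal J$, and plays $(X_{i+1}-X_i)(Z_i^{-1}(z))\,\mathbf e_1$ for $z\in I_i$ with $i<\ell$. On the event (11), we have $z_0\in\mathcal J$ and $z_{i+1}\in I_i$ for $0\le i\le\ell$. At time $\ell+1$, the first coordinate is within $e^{-n^3}$ of $X_\ell(Z_\ell^{-1}(z_{\ell+1}))$.*

*Proof.* We have $z_0=q+y_1^2\in\mathcal J$, and the rule does not change $q$. Suppose $|x-X_i(q)|\le\delta\le n^{0.1}$. Then $|q+x^2-Z_i(q)|=O(\ell U\delta)$. Since $\ell^2U\delta=o(n^{0.6})$, the point $\hat q=Z_i^{-1}(q+x^2)$ exists, and
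$$|\hat q-q|=O(\ell^2U\delta),\qquad|x-X_i(\hat q)|=O(\ell^2\delta).\tag{12}$$

For $i<\ell$, the rule sends a first coordinate $x$ to $\phi(x)=x+(X_{i+1}-X_i)(\hat q)$. Clearly $\phi(X_i(q))=X_{i+1}(q)$. Since $X_{i+1}'-X_i'=-Z_i'/(2X_i)$, the chain rule gives
$$\phi'(x)=1-\frac{x}{X_i(\hat q)}.$$
By (12), $|\phi'(x)|=O(\ell^2\delta/U)\le n^{-0.2}\delta$.

Let $\delta_i$ be the distance of the first coordinate from $X_i(q)$ at time $i+1$. Then $\delta_0=|y_1|\le n^{0.1}$ and $\delta_{i+1}\le n^{-0.2}\delta_i^2$. Hence $\delta_\ell\le n^{0.2-0.1n^3}$, and (12) completes the proof. ∎

**The policy.** Put $h=e^{-4n}$ and $\epsilon=e^{-6n}$. For an offset $\omega\in[0,h]$ chosen below and for $2\le j\le n$, define
$$\Gamma_j=\omega+h(\mathbb Z+j/n),\qquad\mathcal K_j=\{z:\operatorname{dist}(z,\Gamma_j)\le n\epsilon\}.$$
The sets $\mathcal K_j$ are disjoint.

For $j<n$, to *clear coordinate $j$ with estimate $\hat x$* means the following. Take the least $w\ge0$ with $z-\hat x^2+w^2\in\Gamma_{j+1}$, so that $w\le\sqrt h$, and play
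$$(w-\hat x)\mathbf e_j+\epsilon\,\mathbf e_{j+1}.$$
For $j=n$, it means playing $-\hat x\mathbf e_n$. The policy uses the first of these cases that applies.

1. If $z\le e^{-3n}$ or $z\ge2n$, play zero.
2. If $z\in\mathcal K_j$, let $\gamma$ be the nearest point of $\Gamma_j$. Clear coordinate $j$ with $\hat x=(z-\gamma+\epsilon^2)/(2\epsilon)$.
3. If $z\in I_\ell$, clear coordinate $1$ with $\hat x=X_\ell(Z_\ell^{-1}(z))$.
4. If the rule of Proposition 3 applies, follow it.
5. Otherwise play zero.

The values $z_0,\dots,z_{\ell+1}$ of Proposition 3 do not depend on $\omega$. For uniformly random $\omega$, the probability that any of them lies in $\bigcup_j\mathcal K_j$ is at most $2(\ell+2)n^2\epsilon/h\le e^{-n}$. By averaging, we can fix $\omega$ so that, outside an event of probability $\exp(-\Omega(n^{0.2}))$, condition (11) holds and none of these values lies in $\bigcup_j\mathcal K_j$. Call such initial states *typical*.

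**Typical initial states.** The first $\ell+1$ steps follow Proposition 3, and then coordinate $1$ is cleared. Suppose coordinate $j<n$ is being cleared and its true value is $\hat x+\xi_j$. Its new value is $w+\xi_j$. With $\gamma'=z-\hat x^2+w^2\in\Gamma_{j+1}$, the new squared norm is
$$z'=\gamma'+2(w-\hat x)\xi_j+2\epsilon y_{j+1}+\epsilon^2.$$
If $|\xi_j|\le e^{7n^2-n^3}$, then $z'\in\mathcal K_{j+1}$ with nearest point $\gamma'$. Coordinate $j+1$ now equals $y_{j+1}+\epsilon$, and its estimate has error
$$|\xi_{j+1}|=|w-\hat x|\,|\xi_j|/\epsilon\le e^{7n}|\xi_j|.$$
Since $|\xi_1|\le e^{-n^3}$, the assumed bound holds for every $j$.

Case 1 does not intervene before the last coordinate is cleared, because $(e^{-n}-\epsilon)^2\le z<2n$. So the coordinates are cleared in order, and each is left with magnitude at most $2\sqrt h$. Afterwards $z\le4nh\le e^{-3n}$, and the state stays fixed.

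Each of the first $\ell+2$ steps costs $O(n)$. The step that clears coordinate $j\ge2$ costs at most $\sum_{i\ge j}y_i^2+y_j^2+O(1)$. Typical states therefore contribute at most
$$O(n\ell)+\sum_{j=2}^n\big(n-j+O(1)\big)+He^{-3n}=n^2/2+O(n\log n)$$
to the expected cost.

**Other initial states.** Every action has norm at most $2n$, and the action is zero when $|s|^2\ge2n$. Hence $|s_t|\le\max(|s_0|,3n)$ at all times. By Cauchy–Schwarz, these states contribute at most $H\cdot O(n^2)\exp(-\Omega(n^{0.2}))=o(1)$. ∎

## A.3 Proof of Theorem 3

(i) Suppose $B\pi(o)=0$ for all $o\ne0$. Then any $s_0$ with $A^ts_0\not\to0$ has infinite cost on any injective level. Otherwise, choose $o\ne0$ with $B\pi(o)\ne0$, and put $s=(I-A)^{-1}B\pi(o)\ne0$. Some injective $W$ satisfies $Ws=o$. On that level, $s$ is a nonzero fixed point.

(ii) Take $0\ne v\in\ker W$, and run the policy from $0$ and from $v$ with the same randomness. The two runs have identical observations and actions, so their states always differ by $v$. At least one of them has infinite expected cost.

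(iii) Fix $V\in\mathcal W_1$. On the level $\kappa V$, every $o$ in the range of $V$ is the initial observation of a state of norm $|o|/\kappa$. The cost bound therefore gives $\mathbb E[|a|^2\mid o]\le D|o|^2/\kappa^2$ for all such $o$.

On the level $V/\kappa$, this implies $\mathbb E|a_t|^2\le\eta^2\,\mathbb E|s_t|^2$ with $\eta=\sqrt D/\kappa^2$. If $\eta\ge1$, the claim holds. Otherwise Minkowski's inequality gives $\mathbb E|s_t|^2\ge(1-\eta)^{2t}|s_0|^2$. Summing over $t$ yields $D\ge1/(2\eta)$, that is, $D^{3/2}\ge\kappa^2/2$.

A recurrent policy can play $a_t=\epsilon|o_0|\mathbf e_{t+1}$ for $t<n$. If $s_0\ne0$, the differences $o_{t+1}-o_t$ reveal the columns of $W$, and hence reveal $s_n$. The policy then plays $a_n=-s_n$, and zero afterwards. Uniformly on $\mathcal W_\kappa$, its cost is $(n+2+o(1))|s_0|^2$ as $\epsilon\to0$. ∎
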